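# REBOUND: Importance sampling with linear variance via additive weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study importance sampling with a learned continuous-time Markov chain (CTMC). The main theorem of LEAPS (Holderrieth et al., 2025) gives valid weights for every rate matrix and shows that their variance vanishes exactly when the Kolmogorov equation holds. We strengthen this to a variance bound for every rate matrix. Our scheme, *REBOUND*, uses the same network outputs but does not exponentiate the accumulated residual. A walker adds the residual to a budget and reverses its direction in annealing time when the budget is exhausted. The resulting weights are nonnegative and exactly unbiased. With a calibrated free energy, $M$ walkers give relative variance at most $2\mathcal R(M+2)/(M^2-1)$, where $\mathcal R$ is the integrated squared $H^{-1}$ norm of the residual. Each walker takes on average at most twice the simulation time of a forward run, and one pilot trajectory suffices for approximate calibration. The bound is optimal up to a factor $4+o(1)$ among schemes that explore with the given dynamics. No weighting of forward trajectories admits any variance bound in terms of $\mathcal R$.

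## 1. Introduction

Many problems in statistics and physics require expectations under a distribution whose normalization is unknown. A standard approach moves samples along a path from a simple distribution to the target and corrects their lag with importance weights (Jarzynski, 1997; Neal, 2001). An additional transport can reduce this lag (Vaikuntanathan & Jarzynski, 2008), and the transport can be learned (Albergo & Vanden-Eijnden, 2024).

Holderrieth et al. (2025) developed this approach for discrete distributions. Their Theorem 5.2 shows that the exponential of the accumulated Kolmogorov residual is a valid weight, with zero variance at all times if and only if the transport is exact. A trained transport is not exact, however. The training loss then bounds the variance of the *logarithm* of the weight, while the effective sample size depends on the variance of the weight itself. Later guarantees based on the action of the path concern KL divergence or errors in probability (Guo et al., 2025; Y. He et al., 2026). As we show, they cannot be upgraded to variance bounds for forward trajectories.

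We obtain such a bound by letting walkers move in both directions. Our **main contributions** are:

- We introduce additive importance weights, which are valid for every rate matrix and every free energy estimate.
- We bound their variance linearly in the squared $H^{-1}$ norm of the residual. No reversibility, spectral gap or smallness is assumed, and the constants do not depend on the dimension or on higher moments.
- We bound this norm by the training loss and, separately, by the distance to an exact transport. We also show how to calibrate the free energy.
- We prove that the linear rate is optimal, and that forward weights and sequential Monte Carlo (SMC) with the same dynamics can be exponentially worse.

## 2. Setup and Assumptions

Let $S$ be a **finite state space** with a **path of distributions**
$$\rho_t(x)=e^{-U_t(x)}/Z_t,\qquad F_t=-\log Z_t\qquad(0\le t\le1).$$
We can sample from $\rho_0$, we normalize $Z_0=1$, and the **target** is $\rho_1$. We write $\rho_t(h)=\sum_x\rho_t(x)h(x)$.

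A **rate matrix** $Q_t(y,x)$ gives the rate of jumps from $x$ to $y$. We assume that $U_t$ is Lipschitz in $t$ and that $Q_t$ is bounded and measurable. Time derivatives are understood almost everywhere, and we fix bounded measurable versions of them. The **forward chain** $X_t$ has rates $Q_t$ and starts from $\rho_0$. Its law $q_t$ equals $\rho_t$ for all $t$ exactly when the **Kolmogorov forward equation (KFE)** $\partial_t\rho_t=Q_t\rho_t$ holds.

## 3. Proactive Importance Sampling

We first recall the result that we improve. Define
$$\mathcal K_t\rho_t(x)=-\partial_tU_t(x)-\sum_yQ_t(x,y)\frac{\rho_t(y)}{\rho_t(x)},\qquad A_t=\int_0^t\mathcal K_u\rho_u(X_u)\,du .$$
Put $Q_t^+=Q_t$, and let $Q_t^-$ be the rate matrix with $Q^-_t(y,x)=Q_t(x,y)\rho_t(y)/\rho_t(x)$ for $y\ne x$.

Holderrieth et al. (2025, Theorem 5.2) prove that $e^{A_t+F_t}$ is the Radon–Nikodym derivative, with respect to the forward chain, of the chain that runs backward from $\rho_t$ with rates $Q^-$. Hence
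$$\mathbb E[e^{A_t}h(X_t)]=Z_t\,\rho_t(h).\tag{1}$$
Moreover, $A_t$ has zero variance for all $t$ if and only if $q_t=\rho_t$ for all $t$.

To quantify the violation of the KFE, define the **residual** and the **Dirichlet form**
$$r_t=\mathcal K_t\rho_t+\partial_tF_t=\frac{\partial_t\rho_t-Q_t\rho_t}{\rho_t},\qquad \mathcal E_t(f)=\frac12\sum_{x\ne y}c_t(x,y)\big(f(y)-f(x)\big)^2,$$
where $c_t(x,y)=\rho_t(x)Q_t(y,x)$. The **residual action** is
$$\mathcal R=\int_0^1\|r_t\|_{-1}^2\,dt,\qquad \|r_t\|_{-1}^2=\sup_{f:S\to\mathbb R}\big\{2\rho_t(r_tf)-\mathcal E_t(f)\big\}.\tag{2}$$
It lies in $[0,\infty]$ and vanishes exactly when the KFE holds.

## 4. Additive Importance Sampling

Let $\hat F_t$ be any Lipschitz **free energy estimate** with $\hat F_0=0$, such as the one trained alongside the rate matrix in LEAPS. Set
$$\hat r_t=\mathcal K_t\rho_t+\partial_t\hat F_t,\qquad \varepsilon_t=\hat F_t-F_t,\qquad \delta=\max_t|\varepsilon_t|,\qquad \pi_t=e^{\varepsilon_t}\rho_t .$$
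The algorithm uses $\hat F$ and $\hat r$. It does not need to know $\delta$ or $\mathcal R$.

We start with a *heuristic*. Since $e^a=\int_{-a}^\infty e^{-w}dw$, an exponential weight is the mass of all initial budgets $w$ that end up positive after receiving $a$. Large weights come from negative initial budgets, whose total mass is infinite. We exclude these by placing a wall at zero. The mass that would have entered through the wall is then supplied by walkers that hit it while moving in the opposite direction.

**The walker.** A walker has a level $T_s\in[0,1]$, a position $Y_s\in S$, a **budget** $W_s\ge0$ and a direction $\sigma_s\in\{+,-\}$. Here $s$ is the simulation clock. Let $\xi_0,\xi_1,\dots$ be independent $\mathrm{Exp}(1)$ variables. The walker starts from $T_0=0$, $W_0=\xi_0$, $\sigma_0=+$ and an independent $Y_0\sim\rho_0$. It follows four rules.

1. **Move.** We have $dT=\sigma\,ds$ and $dW=\hat r_T(Y)\,dT$. The position $Y$ jumps with rates $Q_T^\sigma$.
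2. **Bounce.** When $W$ reaches $0$, the direction flips.
3. **Arrive.** At the $i$-th arrival at level $1$, record $(x_i,w_i)=(Y,W)$. Then refresh $W$ to $\xi_i$ and set $\sigma=-$.
4. **Stop.** The walker stops at the time $\tau$ of its return to level $0$.

We call the whole path a **tour** and write $N$ for its number of arrivals. If there is no bounce, then $N=1$ and $w_1=\xi_0+A_1+\hat F_1$.

**The weights.** We would like to give $x_i$ the weight $w_i$. This leaves the noise of $\xi_0$, which we cancel across a batch of $M\ge2$ walkers. Let
$$\psi_M(w)=M\big(1-e^{-w/(M-1)}\big),$$
which tends to $w$ as $M\to\infty$.

> **Algorithm 1: REBOUND sampling**
>
> 1. Draw $(D_1,\dots,D_M)$ uniformly from the probability simplex.
> 2. Set $\xi_0^m=-(M-1)\log(1-D_m)$ for $m=1,\dots,M$.
> 3. Run $M$ conditionally independent tours with these initial budgets.
> 4. Return $\displaystyle \hat\mu(h)=\frac{e^{-\hat F_1}}{M}\sum_{m=1}^M\sum_{i=1}^{N^m}\psi_M(w_i^m)\,h(x_i^m)$ and the total weight $\hat Z=\hat\mu(1)$.

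Since $\mathbb P(D_m>u)=(1-u)^{M-1}$, each $\xi_0^m$ is $\mathrm{Exp}(1)$. At the same time, $\sum_m\psi_M(\xi_0^m)=M$ is deterministic.

**Remark 4.1.** With the locally equivariant networks of LEAPS, one evaluation at $x$ yields both $Q_t(y,x)$ and $Q_t(x,y)$ for all neighbors $y$. That evaluation therefore provides the network outputs needed for $Q^+$, $Q^-$ and $\hat r$.

## 5. Additive IS via Path Reversal

The **reversal** of a path traverses it backward in $s$ and flips all directions. Validity follows from a symmetry under this operation, proved in Appendix A.

**Proposition 5.1.** *For every $Q$ and $\hat F$, and all measurable $g\ge0$:*

*(a) The tour is almost surely finite, and*
$$\mathbb E\int_0^\tau g(T_s,Y_s,W_s,\sigma_s)\,ds\le\sum_{x,\sigma}\int_0^1\!\!\int_0^\infty g(t,x,w,\sigma)\,\pi_t(x)e^{-w}\,dw\,dt .$$

*(b) The reversed tour has the same law as the tour.*

*(c) The arrivals satisfy* $\displaystyle\ \mathbb E\sum_{i=1}^Ng(x_i,w_i)=\sum_x\pi_1(x)\int_0^\infty g(x,w)e^{-w}dw$.

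Next we turn to the variance. The budget is zero at every bounce, so its changes along the upward parts of a tour telescope:
$$\sum_{i=1}^Nw_i-\xi_0=\int_0^\tau\mathbf 1\{\sigma_s=+\}\,\hat r_{T_s}(Y_s)\,ds .$$
When $\hat F=F$, the right side is the average of a martingale of the tour and a martingale of its reversal. Appendix B uses this to prove the following inequality.

**Proposition 5.2.** *Let $\mathcal R<\infty$. Let $\chi:\mathbb R\to\mathbb R$ be Lipschitz, piecewise $C^1$, and zero on $(-\infty,\delta]$. Then*
$$\mathbb E\Big(\sum_{i=1}^N\chi(w_i-\varepsilon_1)-\chi(\xi_0)\Big)^2\le2\mathcal R\int_{\mathbb R}\chi'(v)^2e^{-v}dv.\tag{3}$$
*In particular, $\mathbb E(\sum_iw_i-\xi_0)^2\le2\mathcal R$ when $\hat F=F$.*

These two propositions lead to our main result.

**Theorem 5.3.** *For every path $\rho_t$, rate matrix $Q_t$, estimate $\hat F$ and $M\ge2$, the following hold.*

*(i) **Validity.** For every $h$, we have $\mathbb E\hat\mu(h)=Z_1\rho_1(h)$. Unit weights are also valid: $\mathbb E\sum_{i\le N}h(x_i)=e^{\varepsilon_1}\rho_1(h)$.*

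*(ii) **Cost.** A tour has expected duration at most $2e^\delta$. Its expected number of jumps is at most $2e^\delta\int_0^1\sum_{x\ne y}c_t(x,y)\,dt$.*

*(iii) **Variance.** If $\hat F=F$, then*
$$\boxed{\ \operatorname{Var}\big(\hat Z/Z_1\big)\le\frac{2(M+2)}{M^2-1}\,\mathcal R\ }\tag{4}$$
*For general $\hat F$,*
$$\operatorname{Var}\big(\hat Z/Z_1\big)\le\frac{M+2}{M^2-1}\,e^{2\delta}\Big((1+4\delta)\sqrt{2\mathcal R}+14\delta\Big)^2.\tag{5}$$

*(iv) **Effective sample size.** With unit weights, $\mathrm{ESS}=(\mathbb EN)^2/\mathbb EN^2$ satisfies*
$$\mathrm{ESS}\ge\frac{e^{-\delta}}{2(2+\sqrt{\mathcal R})^2},\qquad\text{and}\qquad \mathrm{ESS}\ge\frac1{1+2\mathcal R+4\sqrt{2\mathcal R}}\quad\text{if }\hat F=F .$$

*(v) **Zero variance.** The same statements hold with any interval $[0,t]$ in place of $[0,1]$. If $\hat F=F$, then $\hat Z$ has zero variance for every $t$ if and only if $q_t=\rho_t$ for every $t$.*

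The proof is in Appendix C. Parts (i) and (v) are the conclusions that LEAPS obtains for its weights. Parts (iii) and (iv) extend them from exact transports to arbitrary ones.

The same tours serve two purposes. The weights $\psi_M$ give the linear bound for the normalizing constant. Unit weights suit observables, because their ESS tends to one as $\mathcal R\to0$.

## 6. PINN Objective

LEAPS is trained with a physics-informed neural network (PINN) loss. With reference marginals $\rho_t$, this loss is
$$\mathcal L=\int_0^1\rho_t(\hat r_t^{\,2})\,dt.$$
We have chosen the sign of $\partial_t\hat F_t$ so that $\mathcal L$ vanishes at an exact solution. Let $J_t(x,y)=c_t(x,y)-c_t(y,x)$ be the **net flux** of $Q_t$.

**Proposition 6.1.** *(a) If $\mathcal E_t(f)\ge\gamma\operatorname{Var}_{\rho_t}(f)$ for some $\gamma>0$ and all $t,f$, then $\mathcal R\le\mathcal L/\gamma$.*

*(b) Let $Q^*$ be any solution of the KFE, with net flux $J^*$. With the convention $0/0=0$,*
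$$\mathcal R\le\int_0^1\sum_{x\ne y}\frac{\big(J_t(x,y)-J^*_t(x,y)\big)^2}{c_t(x,y)+c_t(y,x)}\,dt .$$

See Appendix D for the proof. Part (a) applies with $\gamma=\kappa\gamma_0$ whenever $Q$ includes, at rate $\kappa$, a $\rho_t$-reversible MCMC kernel of spectral gap at least $\gamma_0$. The bound (4) is then linear in the training loss. Part (b) needs no mixing assumption, so it also covers multimodal targets.

## 7. Calibrating the Free Energy

Validity does not depend on $\hat F$, but cost and variance do. A single **pilot trajectory** provides a good enough estimate. For $\lambda\ge1$, let $X^\lambda$ be the forward chain with rates
$$Q^\lambda=Q+\tfrac{\lambda-1}2(Q^++Q^-),$$
and set $\hat F_t=-\int_0^t\mathcal K_u\rho_u(X_u^\lambda)\,du$.

**Proposition 7.1.** *For $0<\eta\le1$, the pilot satisfies $\mathbb P(\delta>\eta)\le34\,\mathcal R/(\lambda\eta^2)$.*

*Consequently, let $\lambda\ge\max\{1,340\mathcal R\}$. With probability at least $0.9$ over the pilot, each subsequent tour has expected duration at most $2e$, and*
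$$\operatorname{Var}(\hat Z/Z_1\mid\text{pilot})\le C\mathcal R/M\qquad\text{for all }M\ge2,$$
*where $C$ is an absolute constant.*

The proof is in Appendix E. The pilot uses $\lambda$ units of the dynamics $Q^\pm$, once, regardless of $M$. The final estimator is unbiased for every outcome of the pilot.

## 8. Lower Bounds

**Forward schemes.** We first show that (4) is out of reach for the following two classes.

- A **forward weighting** takes $M$ possibly dependent trajectories, each distributed as $X$. It puts arbitrary nonnegative weights on their endpoints so that the weighted measure has mean $Z_1\rho_1$. This includes (1) and every other valid choice of backward chain.
- **Proactive SMC** starts $M$ independent walkers from $\rho_0$ and uses the weights (1). It may resample finitely many times, by any rule that preserves the unnormalized weighted measure in conditional expectation.

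**Proposition 8.1.** *For every integer $d\ge1$ and $\theta\in(0,1]$, there is an instance with $\hat F=F$ and $\mathcal R=\mathcal L\le\theta d/3$ on which the total weight of every scheme in these two classes has relative variance at least*
$$\theta\,(1.09)^d/M-1 .$$

For $\theta=1$, the instance is heat-bath annealing of $d$ independent spins. With $d=225$ and $M=1000$, the lower bound exceeds $2\cdot10^5$, whereas (4) is below $0.16$. For $\theta=d^{-2}$, the action and the loss both tend to zero while the variance of every forward scheme diverges.

**General schemes.** An **exploring scheme** starts at most $M$ walkers, each with law $\rho_0$. It moves them with $Q_t^+$ or $Q_t^-$ at adaptively chosen levels, and it may copy or delete them. It returns nonnegative weights on visited states, with mean $Z_1\rho_1$. Its rules and weights may depend on the entire instance.

**Proposition 8.2.** *Fix $a,b,\eta>0$ and $M$. There is an instance with $\mathcal R=a$ and $\mathcal L\le\eta$ on which every exploring scheme with expected total simulation time at most $b$ has total weight of relative variance at least $a/b-\eta$.*

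Both proofs are in Appendix F. With $\hat F=F$, Algorithm 1 is an exploring scheme with $b=2M$. Thus (4) is optimal up to a factor $4+O(1/M)$ at every value of $\mathcal R$. The proposition also shows that $\mathcal L$ alone cannot replace $\mathcal R$.

## 9. Related Work

**Transport and importance weights.** J. He et al. (2026) extend the escorted Jarzynski and Crooks identities to general Markov processes. Lee & Jarzynski (2026) modify the work functional of unescorted trajectories, and Ren et al. (2026) adjust the rates to shrink the residual. These methods retain exponential weights. Our construction can be applied after any improvement of the rates.

**Action bounds.** For $\rho_t$-reversible dynamics, $\mathcal R$ is the discrete action of Y. He et al. (2026), who prove $\mathrm{KL}(\rho_1\|q_1)\le\mathcal R/4$ and relate the action to flows and Poincaré inequalities. Proposition 6.1 adapts these standard relations to the residual. Guo et al. (2025) use the Wasserstein action to bound the error of Jarzynski estimators in probability. Near equilibrium, $2\mathcal R$ is the linear-response approximation to the variance of the *log*-weight (cf. Sivak & Crooks, 2012). Proposition 5.2 makes it an upper bound for additive weights at any distance from equilibrium.

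**Tempering and backtracking.** Tours between a reference and a target come from simulated tempering (Marinari & Parisi, 1992; Geyer & Thompson, 1995). The closest algorithm is the non-reversible version of Biron-Lattes et al. (2023), which turns after independent rejection tests. Even under their perfect-mixing assumption, the relative variance of its arrival count tends to $\int_0^1\rho_t(|r_t|)\,dt$ on fine grids (their Corollary 4.14). Our bounds have no such term and tend to zero as mixing accelerates. Zhang et al. (2025) combine learned transports with parallel tempering. Backtracking as a remedy for compounding errors appears in Sinclair & Jerrum (1989) and Rohatgi et al. (2025).

**Borrowed tools.** The budget is a persistent acceptance variable, as in Creutz (1983) and Neal (2020). It can also be read as the energy of a Laplace momentum (Nishimura et al., 2020) attached to the level, as in continuous tempering (Graham & Storkey, 2017). Appendix A is a calculation in the style of Crooks (1999). Appendix B uses the forward–backward martingale method of Lyons & Zheng (1988), a standard route to $H^{-1}$ estimates for stationary processes (Kipnis & Varadhan, 1986; Sethuraman et al., 2000). Lemma C.1 uses a classical polynomial argument (cf. Carlen et al., 2003).

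## 10. Discussion

The residual that defines the LEAPS weights also defines weights whose variance grows only linearly with its squared norm. This suggests the $H^{-1}$ norm as a training objective.

Several limitations remain. Like the theorem it strengthens, our result concerns exact continuous-time simulation, and we report no experiments. Tours have random lengths, which complicates batching. The bounds give no information when $\mathcal R=\infty$, and we do not claim an improvement on every instance. Finally, the exponential separation holds for fixed dynamics. Accelerating the dynamics makes forward weights accurate in probability, as Proposition 7.1 shows, although their variance still cannot be bounded by the action. Determining the exact minimax constant remains open.

## A. Proof of Proposition 5.1

Let $\ell_t^\pm(x)=\sum_{y\ne x}Q_t^\pm(y,x)$ be the exit rates. The definitions give, for $y\neq x$,
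$$\hat r_t=\partial_t\log\pi_t+\ell_t^+-\ell_t^-,\qquad \pi_t(x)Q_t^\sigma(y,x)=\pi_t(y)Q_t^{-\sigma}(x,y).\tag{6}$$

**The walker is well defined.** Put $\Phi_t(x)=\int_0^t\hat r_u(x)\,du$. While $Y=x$ and no refresh occurs, $\zeta=W-\Phi_T(x)$ is constant. The level therefore moves at unit speed in one connected component of $\{t\in[0,1]:\zeta+\Phi_t(x)>0\}$ and bounces at endpoints where the budget vanishes.

This component has positive length, so these bounces do not accumulate. Their times are determined by the state after the last jump or refresh, so almost surely no jump coincides with one. The jump rates are bounded. A refresh with $\xi_i>\|\hat r\|_\infty$ is followed by a descent to level $0$ without a bounce, so $N$ has a geometric tail. Hence only finitely many events occur in any bounded clock interval.

**Coordinates for paths.** Fix levels $t,t'\in[0,1]$. Launch a walker at level $t$ according to the measure
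$$p(t,x,w)\,dw=\pi_t(x)e^{-w}dw,$$
summed over the directions that point into $[0,1]$. Each later visit to level $t'$, up to and including time $\tau$, ends a *segment* that began at the launch. A segment ending at level $1$ ends before the refresh. Let $\mathbf M_{t\to t'}$ be the expected counting measure of these segments.

The *skeleton* of a segment consists of its initial position, its initial direction, and the ordered list of its events. An event is a bounce, a refresh, or a jump to a specified state. The *coordinates* are the initial budget, the refreshed budgets, and the levels of the jumps. The skeleton and coordinates determine the segment. Let $\nu$ be counting measure on skeletons times Lebesgue measure on admissible coordinates.

Cut a segment at its refreshes. Suppose one piece starts at level $t_0$, jumps at levels $t_1,\dots,t_k$, ends at level $t_{k+1}$, and visits the positions $y_0,\dots,y_k$. Wherever its bounces occur,
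$$w_{\rm end}=w_{\rm start}+\sum_{j=0}^k\big(\Phi_{t_{j+1}}(y_j)-\Phi_{t_j}(y_j)\big).\tag{7}$$
In particular, a piece ends with zero budget only on a null set, which we discard.

Between events the level is monotone with unit speed. Replacing successive jump times by jump levels therefore has unit Jacobian. The usual density of a jump process gives
$$\mathbf M_{t\to t'}(d\omega)=p(\text{start of }\omega)\,k(\omega)\,\nu(d\omega),$$
where
$$k(\omega)=\exp\Big(-\int\ell_T^\sigma(Y)\,ds\Big)\prod_{\text{jumps }x\to y}Q_T^\sigma(y,x)\prod_{\text{refreshes }w\to w'}e^{-w'} .$$

**Reversal.** The reversal $\omega^*$ is a segment from $t'$ to $t$, because the relation $dW=\hat r\,dT$ and the bounce rule are unchanged. Its coordinates are the same jump levels together with the terminal budgets of the pieces of $\omega$. By (7), this change of coordinates is a shear followed by a permutation. It thus preserves $\nu$.

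Now follow $p$ along $\omega$.

- Between events, (6) gives $\frac d{ds}\log p=\sigma(\partial_t\log\pi-\hat r)=\ell^{-\sigma}-\ell^\sigma$.
- At a bounce, $p$ does not change.
- At a jump $x\to y$, (6) gives $p_{\rm before}\,Q^\sigma(y,x)=p_{\rm after}\,Q^{-\sigma}(x,y)$.
- At a refresh $w\to w'$, we have $p_{\rm before}\,e^{-w'}=p_{\rm after}\,e^{-w}$.

Multiplying these relations yields $p(\text{start of }\omega)\,k(\omega)=p(\text{end of }\omega)\,k(\omega^*)$. Therefore
$$\text{reversal maps }\mathbf M_{t\to t'}\text{ to }\mathbf M_{t'\to t}.\tag{8}$$
Restricted to single ascents with large initial budget, (8) is the Radon–Nikodym identity recalled in Section 3.

**Part (a).** Since $\pi_0=\rho_0$, a walker launched at level $0$ performs a tour. By (8), its expected number of visits to level $t$ in the state $(x,dw,\sigma)$ is
$$\pi_t(x)e^{-w}\,u(t,x,w,-\sigma)\,dw,\tag{9}$$
where $u\le1$ is the probability of eventually reaching level $0$ from the given state. Integrating over $t$ and using $|dT/ds|=1$ proves the inequality. Taking $g=1$ gives $\mathbb E\tau\le2e^\delta$.

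**Part (b).** Since $\tau<\infty$ almost surely, $\mathbf M_{0\to0}$ is the law of the tour. Apply (8).

**Part (c).** By (9) at $t=1$, it suffices to show that $u(1,x,w,-)=1$ for every $x$ and almost every $w$.

Apply (8) to the segments from level $1$ to an interior level that contain no refresh. Their reversals end at the first arrival at level $1$, which occurs at most once. As in (a), the time that a walker launched from level $1$ spends before next reaching $\{0,1\}$ has integral at most $2e^\delta$ against the launch measure. This time is thus almost surely finite for every $x$ and almost every $w$.

Each return to level $1$ draws a new budget with a density. With probability $e^{-\|\hat r\|_\infty}$, this budget guarantees a direct descent. Hence the walker reaches level $0$ almost surely. ∎

## B. Proof of Proposition 5.2

Let $L_t^\pm f(x)=\sum_{y\ne x}Q_t^\pm(y,x)(f(y)-f(x))$. Then
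$$\rho_t(x)(L_t^++L_t^-)f(x)=\sum_{y\ne x}\big(c_t(x,y)+c_t(y,x)\big)\big(f(y)-f(x)\big).$$
So $-\frac12(L_t^++L_t^-)$ is self-adjoint in $L^2(\rho_t)$, with quadratic form $\mathcal E_t$. For almost every $t$, the supremum in (2) is finite. It is therefore attained at some $f_t$, which satisfies
$$(L_t^++L_t^-)f_t=-2r_t,\qquad\mathcal E_t(f_t)=\|r_t\|_{-1}^2.\tag{10}$$
The pseudoinverse gives a choice of $f_t$ that is measurable in $t$.

**Telescoping.** Put $V_s=W_s-\varepsilon_{T_s}$, so that $dV=r_T(Y)\,dT$ between refreshes. Define
$$I_s=\int_0^s\mathbf 1\{\sigma_u=+\}\,\chi'(V_u)\,r_{T_u}(Y_u)\,du .$$
Each maximal upward part of the tour starts at time $0$ or at a bounce, and it ends at a bounce or an arrival. At a bounce, $V=-\varepsilon_T\le\delta$, so $\chi(V)=0$. The chain rule gives
$$I_\tau=\sum_{i=1}^N\chi(w_i-\varepsilon_1)-\chi(\xi_0).$$

**Two martingales.** For $s\le\tau$, let
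$$H_s^\pm=\sum_{\substack{u\le s:\ Y_u\ne Y_{u-}\\ \sigma_u=\pm}}\chi'(V_u)\big(f_{T_u}(Y_u)-f_{T_u}(Y_{u-})\big)-\int_0^s\mathbf 1\{\sigma_u=\pm\}\,\chi'(V_u)\,L^\pm_{T_u}f_{T_u}(Y_u)\,du .$$
These are compensated sums of jumps. Write $\Gamma=\int\chi'(v)^2e^{-v}dv$. With $v=w-\varepsilon_t$, we have $\pi_t(x)e^{-w}dw=\rho_t(x)e^{-v}dv$. Proposition 5.1(a) and (10) bound each expected predictable quadratic variation by
$$\Gamma\int_0^1\sum_{x\ne y}\rho_t(x)Q_t^\pm(y,x)\big(f_t(y)-f_t(x)\big)^2dt=2\mathcal R\Gamma .$$
Thus $H^\pm$, stopped at $\tau$, are square-integrable martingales with $\mathbb E(H_\tau^\pm)^2\le2\mathcal R\Gamma$. Their compensators converge absolutely by Cauchy–Schwarz, since the rates are bounded and $\mathbb E\tau<\infty$.

**Cancellation.** Let $\omega$ be the tour and $\omega^*$ its reversal. The downward parts of $\omega^*$ are the upward parts of $\omega$, with every jump traversed in the opposite direction. The jump terms therefore cancel, and (10) gives
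$$2I_s(\omega)=H_s^+(\omega)+H_\tau^-(\omega^*)-H^-_{\tau-s}(\omega^*)\tag{11}$$
at every $s$ that is not a jump time. By Proposition 5.1(b), $\omega^*$ has the law of $\omega$. Taking $s=\tau$ yields $\|I_\tau\|_2\le\sqrt{2\mathcal R\Gamma}$, which is (3). ∎

For later use, Doob's inequality applied to (11) also gives
$$\big\|\sup_{s\le\tau}|I_s|\big\|_2\le\tfrac{2+1+2}{2}\sqrt{2\mathcal R\Gamma}.\tag{12}$$

## C. Proof of Theorem 5.3

We first bound the dependence created by the initial budgets.

**Lemma C.1.** *If $D$ is uniform on the simplex and $g(D_1)\in L^2$, then $\operatorname{Var}\sum_{m=1}^Mg(D_m)\le(M+2)\operatorname{Var}g(D_1)$.*

*Proof.* By exchangeability, $Pg(u)=\mathbb E[g(D_2)\mid D_1=u]$ is a self-adjoint contraction. We can write $D_2=(1-D_1)B$ with an independent $B\sim\mathrm{Beta}(1,M-2)$, where $B=1$ if $M=2$. So $P$ maps $u^k$ to $(1-u)^k\,\mathbb EB^k$.

It follows that the orthogonal polynomials form a complete eigenbasis, with eigenvalues $(-1)^k\mathbb EB^k$. For $k\ge1$, the largest is $\mathbb EB^2=2/(M(M-1))$. Hence the $M(M-1)$ covariance terms sum to at most $2\operatorname{Var}g(D_1)$. ∎

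For $\xi\sim\mathrm{Exp}(1)$ and $\alpha>0$, the function $\chi_\alpha(w)=(1+1/\alpha)(1-e^{-\alpha w_+})$ satisfies
$$\mathbb E\chi_\alpha(\xi)=1,\qquad\operatorname{Var}\chi_\alpha(\xi)=\frac1{2\alpha+1},\qquad\mathbb E\chi_\alpha'(\xi)^2=\frac{(\alpha+1)^2}{2\alpha+1}.\tag{13}$$
On $[0,\infty)$, we have $\psi_M=\chi_{1/(M-1)}$. Thus $\psi_M$ is increasing and $2$-Lipschitz, $\mathbb E\psi_M(\xi)=1$, and $\Gamma_M:=\mathbb E\psi_M'(\xi)^2=M^2/(M^2-1)$.

**Parts (i) and (ii).** Apply Proposition 5.1(c) with $g=\psi_M(w)h(x)$ and with $g=h(x)$, and use $e^{-\hat F_1}\pi_1=Z_1\rho_1$. For the cost, apply Proposition 5.1(a) with $g=1$ and with $g=\ell^\sigma_t(x)$.

For (iii) and (iv), we may assume $\mathcal R<\infty$.

**Part (iv).** We use two facts. First, reversal exchanges arrival budgets with refreshed budgets, so $\sum_{i\le N}g(\xi_i)$ and $\sum_{i\le N}g(w_i)$ have the same law. Second, the event $\{N\ge i\}$ is decided before $\xi_i$ is drawn. Wald's second identity and $\mathbb EN=e^{\varepsilon_1}$ then give
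$$\Big\|\sum_{i\le N}g(\xi_i)-N\,\mathbb Eg(\xi)\Big\|_2^2=e^{\varepsilon_1}\operatorname{Var}g(\xi).\tag{14}$$

Take $\chi(v)=(v-\delta)_+$ and $g(w)=\chi(w-\varepsilon_1)$. Since $\delta+\varepsilon_1\ge0$, we have $\mathbb Eg(\xi)=e^{-\delta-\varepsilon_1}$ and $\mathbb Eg(\xi)^2=2e^{-\delta-\varepsilon_1}$. By (3),
$$\Big\|\sum_ig(w_i)\Big\|_2\le e^{-\delta/2}\big(\sqrt2+\sqrt{2\mathcal R}\big).$$
Combining this with (14) yields
$$e^{-\varepsilon_1}\|N\|_2\le e^{\delta/2}\big(2\sqrt2+\sqrt{2\mathcal R}\big),\tag{15}$$
which is the first bound.

If $\hat F=F$, take $g=\chi=\chi_\alpha$ instead. The two facts, (3) and (13) give
$$\|N-1\|_2\le\Big\|N-\sum_i\chi_\alpha(\xi_i)\Big\|_2+\Big\|\sum_i\chi_\alpha(w_i)-1\Big\|_2\le\frac{2+(\alpha+1)\sqrt{2\mathcal R}}{\sqrt{2\alpha+1}} .$$
Choose $\alpha=\sqrt{2/\mathcal R}$, or let $\alpha\to\infty$ if $\mathcal R=0$. This gives $\operatorname{Var}N\le2\mathcal R+4\sqrt{2\mathcal R}$, which is the second bound.

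**Part (iii).** Let $\Delta_m=\sum_i\psi_M(w_i^m)-\psi_M(\xi_0^m)$. Since $\sum_m\psi_M(\xi_0^m)=M$,
$$\hat Z/Z_1=e^{-\varepsilon_1}\Big(1+\frac1M\sum_m\Delta_m\Big).$$
Given $D$, the $\Delta_m$ are independent, and the law of $\Delta_m$ depends only on $D_m$. The law of total variance and Lemma C.1 give
$$\operatorname{Var}(\hat Z/Z_1)\le\frac{M+2}{M^2}\,e^{-2\varepsilon_1}\|\Delta_1\|_2^2.\tag{16}$$

Apply (3) with $\chi(v)=\psi_M((v-\delta)_+)$. The Lipschitz bound gives $|\psi_M(w_i)-\chi(w_i-\varepsilon_1)|\le4\delta$ and $|\psi_M(\xi_0)-\chi(\xi_0)|\le2\delta$. Hence
$$\|\Delta_1\|_2\le e^{-\delta/2}\sqrt{2\mathcal R\Gamma_M}+4\delta\|N\|_2+2\delta .$$
Using (15), $\Gamma_M\ge1$ and $8\sqrt2+2\le14$, we obtain
$$e^{-\varepsilon_1}\|\Delta_1\|_2\le e^\delta\sqrt{\Gamma_M}\Big((1+4\delta)\sqrt{2\mathcal R}+14\delta\Big).$$
Substituting into (16) proves (5). Setting $\delta=0$ gives (4).

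**Part (v).** The arguments above apply unchanged on $[0,t]$. If $q_t=\rho_t$ for all $t$, then $\mathcal R=0$, and (4) gives zero variance.

Conversely, suppose $\hat Z$ has zero variance on $[0,t]$. By conditional independence, each walker's total weight is almost surely a function of its initial budget. On the event $\{\xi_0,\xi_1>\|r\|_\infty\}$, the tour has no bounce, and its ascent is a forward trajectory independent of the budgets. Its total weight is then $\psi_M(\xi_0+A_t+F_t)$. Since $\psi_M$ is strictly increasing, $A_t$ is almost surely constant. By (1), $q_t=\rho_t$. ∎

## D. Proof of Proposition 6.1

(a) Since $\rho_t(r_t)=0$, Cauchy–Schwarz gives
$$2\rho_t(r_tf)-\gamma\operatorname{Var}_{\rho_t}(f)\le\rho_t(r_t^2)/\gamma.$$
The function $\hat r_t-r_t$ is constant on $S$, so $\rho_t(r_t^2)\le\rho_t(\hat r_t^{\,2})$. Integrate over $t$.

(b) Drop $t$ from the notation. The KFE for $Q^*$ gives $\rho(x)r(x)=\sum_{y\neq x}(J-J^*)(x,y)$. Write $\nabla f=f(y)-f(x)$. Since $J-J^*$ is antisymmetric,
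$$2\rho(rf)-\mathcal E(f)=\sum_{x\ne y}\Big[-(J-J^*)(x,y)\,\nabla f-\frac{c(x,y)+c(y,x)}4(\nabla f)^2\Big].$$
Maximize each term over $\nabla f$ and integrate over $t$. ∎

## E. Proof of Proposition 7.1

We may assume $\mathcal R<\infty$. Since $(Q_t^++Q_t^-)\rho_t=0$, the matrix $Q^\lambda$ has the same residual as $Q$. Its Dirichlet form is $\lambda\mathcal E_t$, so its residual action is $\mathcal R/\lambda$. The error of the pilot is $\varepsilon_t=-\int_0^tr_u(X_u^\lambda)\,du$.

For the analysis, run a tour with rates $Q^\lambda$ and the *exact* free energy. Let its position follow the pilot until the first bounce or arrival, with $\xi_0$ independent of the pilot. Take $\chi(v)=v_+$ in Appendix B, so that $\Gamma=1$.

Suppose $\xi_0>\eta$ and the pilot has $\delta>\eta$. Then the tour cannot bounce before the first time at which $|\varepsilon_t|=\eta$, and at that time $|I_t|=\eta$. By (12),
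$$e^{-\eta}\,\eta^2\,\mathbb P(\delta>\eta)\le\frac{25}2\,\frac{\mathcal R}\lambda .$$
Since $25e/2<34$, the first claim follows.

If $\mathcal R=0$, then $\delta=0$ almost surely. Otherwise take $\eta=\sqrt{340\mathcal R/\lambda}\le1$. With probability at least $0.9$, we have $\delta\le\min\{1,\sqrt{340\mathcal R}\}$. Now apply Theorem 5.3(ii) and (5). ∎

## F. Proofs of Propositions 8.1 and 8.2

In both examples we take $U_t=-\log\rho_t$, so that $Z_t=1$, and we set $\hat F=F=0$.

**Proof of Proposition 8.1.** In a forward weighting, let $\Omega(x)$ be the total weight placed on $x$. It has mean $\rho_1(x)$ and is nonzero with probability at most $Mq_1(x)$. Nonnegativity and Cauchy–Schwarz give
$$\mathbb E\Big(\sum_x\Omega(x)\Big)^2\ge\sum_x\mathbb E\,\Omega(x)^2\ge\frac1M\sum_x\frac{\rho_1(x)^2}{q_1(x)}.\tag{17}$$

For proactive SMC, let $\bar q_0$ be the law at level $0$ of the backward chain started from $\rho_1$. The Radon–Nikodym identity gives $\mathbb E[e^{A_1}\mid X_0=x]=\bar q_0(x)/\rho_0(x)$. Resampling preserves conditional means. Given the initial walkers, the total weight therefore has mean $M^{-1}\sum_m(\bar q_0/\rho_0)(X_0^m)$. Its variance is at least
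$$\frac1M\Big(\sum_x\frac{\bar q_0(x)^2}{\rho_0(x)}-1\Big).\tag{18}$$

Now take $S=\{0,1\}^d$ and $\rho_t=\mathrm{Bernoulli}(p_t)^{\otimes d}$ with $p_t=\frac12+\frac t4$. Each coordinate flips from $0$ to $1$ at rate $p_t$ and back at rate $1-p_t$. Then $Q^-=Q$, and
$$r_t(x)=\frac{\sum_j(x_j-p_t)}{4p_t(1-p_t)},\qquad L_t^\pm r_t=-r_t .$$
Hence $\|r_t\|_{-1}^2=\rho_t(r_t^2)=d/(16p_t(1-p_t))\le d/3$.

The forward mean of a coordinate solves $m'=p_t-m$ with $m(0)=\frac12$. Set $\kappa=(1-e^{-1})/4$. Solving this equation and its backward analogue gives
$$q_1=\mathrm{Bernoulli}(\tfrac34-\kappa)^{\otimes d},\qquad\bar q_0=\mathrm{Bernoulli}(\tfrac12+\kappa)^{\otimes d}.$$
Both $\sum_x\rho_1(x)^2/q_1(x)$ and $\sum_x\bar q_0(x)^2/\rho_0(x)$ are thus at least $(1+4\kappa^2)^d\ge(1.09)^d$. By (17) and (18), this proves the case $\theta=1$.

For $\theta<1$, give the cube mass $\theta$ and add an isolated state of mass $1-\theta$. Then $\mathcal R$ and $\mathcal L$ are multiplied by $\theta$, and both sums are at least $\theta(1.09)^d$. ∎

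**Proof of Proposition 8.2.** For small $p>0$, take $S=\{0,1\}$ with
$$\rho_t(1)=p^3+pt,\qquad c_t(0,1)=c_t(1,0)=p^2/a .$$
Then $Q^-=Q$, and
$$\|r_t\|_{-1}^2=\sup_{z\in\mathbb R}\{2pz-p^2z^2/a\}=a,\qquad\mathcal L=\int_0^1\frac{p^2\,dt}{\rho_t(0)\rho_t(1)}=O\big(p\log(1/p)\big).$$

Let $G$ be the event that the scheme visits state $1$. At every level and in both directions, the rate from $0$ to $1$ is at most $p^2/(a(1-p-p^3))$. Counting initial draws and expected jumps gives
$$\mathbb P(G)\le\beta:=Mp^3+\frac{b\,p^2}{a(1-p-p^3)} .$$

Let $\Omega$ be the total weight. The weight on state $1$ vanishes outside $G$ and has mean at least $p$. Hence $\mathbb E[(\Omega-1)\mathbf 1_G]\ge p-\beta$, which is positive for small $p$. By Cauchy–Schwarz,
$$\operatorname{Var}\Omega\ge\frac{(p-\beta)^2}\beta\longrightarrow\frac ab\qquad(p\to0).$$
This bound does not depend on the scheme, so a sufficiently small $p$ proves the claim. ∎
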